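\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Admissibility without regularity in time]{On the admissibility of observation operators for sectorially contractive equations without regularity in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

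\begin{abstract}
We study unbounded observation operators for $\dot u(t)+A(t)u(t)=0$ on $[0,\tau]$, where $A(\cdot):[0,\tau]\to\cL(D,X)$ is only strongly measurable. The operators $A(t)$ have uniformly equivalent graph norms, and the semigroups generated by $-A(t)$ are contractive on a fixed sector. Two situations are treated. In the first, $X$ is uniformly convex of power type $r$ and $A(\cdot)$ has maximal regularity. In the second, $X$ is a separable Hilbert space, $r=2$, and nothing more is assumed; here we work with weak solutions and regularized outputs. In both, and for $r\le p<\infty$, an operator $C$ is $p$-admissible for $A(\cdot)$ if and only if it is $p$-admissible for a single $A(t)$, if and only if
$$\|Cy\|_Y\le c\,\|y\|^{1-1/p}\|y\|_D^{1/p}\qquad(y\in D).$$
In the Hilbert space case, the form domains may depend on $t$ and the Kato square root property may fail. Examples show that neither the sector nor the restriction on $p$ can be dropped from these equivalences.
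\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In what follows, $(X,\|\cdot\|)$, $(D,\|\cdot\|_D)$ and $(Y,\|\cdot\|_Y)$ denote complex Banach spaces, $D$ is a dense subspace of $X$, and $\|y\|\le\|y\|_D$ for $y\in D$. We fix $\tau>0$.

Suppose that $-A$, with domain $D$, generates a strongly continuous semigroup on $X$, and let $p\in(1,\infty)$. An operator $C\in\cL(D,Y)$ is $p$-admissible for $A$ if, for some $\gamma>0$,
\begin{equation*}
\int_0^\tau\|Ce^{-tA}x\|_Y^p\dd t\le\gamma^p\|x\|^p\qquad(x\in D),
\end{equation*}
see \cite{W89}. A necessary condition is the Weiss condition, which asks that $\lambda^{1-1/p}C(\lambda+A)^{-1}$ be bounded for large real $\lambda$. It can be written without reference to $A$:
\begin{equation}\label{W}
\|Cy\|_Y\le c\,\|y\|^{1-1/p}\|y\|_D^{1/p}\qquad(y\in D).
\end{equation}
Le Merdy \cite{L03} showed that it is also sufficient when $p=2$, $X$ is a Hilbert space, and the semigroup is analytic and contractive. Haak and Kunstmann \cite{HK07} proved sufficiency for every $p$ and every bounded analytic semigroup satisfying a Littlewood--Paley inequality with exponent $p$. We refer to \cite{PS24} for a survey.

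Now let $A(\cdot):[0,\tau]\to\cL(D,X)$ and consider
\begin{equation}\label{nCP}
\dot u(t)+A(t)u(t)=0\quad\text{on }[s,\tau],\qquad u(s)=x.
\end{equation}
Admissibility is defined in the same way, with the evolution family $U$ of \eqref{nCP} in place of the semigroup \cite{S02}. Kharou \cite{K21} proved that $C$ is $p$-admissible for $A(\cdot)$ if and only if it is $p$-admissible for every $A(t)$, $t\in[0,\tau)$. He assumes that each $A(t)$ has maximal regularity and that
$$\|A(t)y-A(s)y\|\le\omega(|t-s|)\|y\|_D+\eta\|y\|,\qquad\int_0^\tau\Big(\frac{\omega(t)}t\Big)^p\dd t<\infty.$$
This relative $p$-Dini condition lets him treat $U(t,s)$ as a perturbation of $e^{-(t-s)A(s)}$. It gives both the boundedness of $U$ on $X$ and the equivalence. As he recalls from \cite{ACFP07}, the first conclusion needs no Dini condition when the operators are accretive. This suggests the following question: can dissipation replace regularity in time in the second conclusion as well?

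We show that it can. Put $\Sigma_\delta:=\{z\ne0:|\arg z|<\delta\}$. Our standing condition is the following.
\begin{itemize}
\item[{\bf(S)}] The function $A(\cdot):[0,\tau]\to\cL(D,X)$ is strongly measurable. There are $M\ge1$ and $\delta\in(0,\pi/2)$ such that, for every $t$, the operator $-A(t)$ with domain $D$ generates an analytic semigroup on $\Sigma_\delta$, and
$$M^{-1}\|y\|_D\le\|A(t)y\|\le M\|y\|_D\quad(y\in D),\qquad\|e^{-zA(t)}\|\le1\quad(z\in\Sigma_\delta).$$
\end{itemize}
By rescaling, our admissibility results also apply when $A(\cdot)+\lambda$ satisfies {\bf(S)} for some $\lambda\in\mathbb R$.

In Theorem \ref{thm:banach}, $X$ is uniformly convex of power type $r$, and $A(\cdot)$ satisfies {\bf(S)} and has maximal regularity. For $p\ge r$, we prove that admissibility for $A(\cdot)$, for all $A(t)$, and for one $A(t)$ are each equivalent to \eqref{W}. Maximal regularity is known for many merely measurable families \cite{GV17,Kr07}. In Theorem \ref{thm:hilbert}, $X$ is a separable Hilbert space and $p\ge2$, and we obtain the same equivalences from {\bf(S)} alone. There the solutions need not take values in $D$, so the output is defined by regularization. In both cases, the admissible operators depend only on the pair $(X,D)$. These results do not contain Kharou's theorem, which needs neither contractivity nor any assumption on $X$.

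Our proofs make no comparison with a frozen semigroup. Theorem \ref{thm:banach} rests on a Littlewood--Paley--Stein inequality for $U$. For diffusion semigroups, such inequalities were derived from uniform convexity by Hyt\"onen and Naor \cite{HN19} and by Xu \cite{X20}. We obtain ours by running the equation at a complex speed $z$ and applying Harnack's inequality in $z$.

The closest predecessor of Theorem \ref{thm:hilbert} is the energy estimate of Lions \cite{Li61}. If all form domains equal $[X,D]_{1/2}$, with uniformly equivalent norms, it shows that operators bounded on this space are $2$-admissible. However, by an example of McIntosh \cite{M72}, the domain of an operator does not determine its form domain. Under {\bf(S)}, the form domains can be pairwise different, with none of them contained in $[X,D]_{1/2}$ (Example \ref{ex:kato}). We prove that weak solutions are nevertheless unique, and that they are locally square integrable in $(X,D)_{\vartheta,1}$ for some $\vartheta>1/2$. This gain is what gives the endpoint $p=2$. It is an abstract counterpart of the Meyers-type estimates for parabolic systems, see \cite{ABES19}. Its proof combines hole filling \cite{Wi71} with the argument of Gurari\u{\i}--Gurari\u{\i} and James \cite{GG71,J72} on bases in uniformly convex spaces.

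Section \ref{sec:2} constructs the evolution families, and Section \ref{sec:3} contains the two theorems. Section \ref{sec:4} gives applications and counterexamples.

\section{Evolution families for measurable operator functions}\label{sec:2}

We assume {\bf(S)} in this section and the next. The letter $c$ denotes constants that depend only on $\tau$, on the exponents, and on the constants in the hypotheses. For $h>0$, $x\in X$ and $p\in(1,\infty)$, put
$$K(h,x):=\inf_{y\in D}\big(\|x-y\|+h\|y\|_D\big),\qquad\|x\|_{Z_p}:=\int_0^\infty h^{-1/p}K(h,x)\frac{\mathrm dh}h.$$
Thus $Z_p=(X,D)_{1/p,1}$, and $D$ is dense in $Z_p$. An operator $C\in\cL(D,Y)$ satisfies \eqref{W} if and only if it extends boundedly to $Z_p$; see \cite[Section 3.5]{BL76} or \cite[Theorem 1.9]{HK07}. Since $K(h,x)\le\min\{\|x\|,ch^{1/r}\|x\|_{Z_r}\}$, we have
\begin{equation}\label{interp}
\|x\|_{Z_p}^p\le c\,\|x\|^{p-r}\|x\|_{Z_r}^r\qquad(1<r\le p<\infty).
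\end{equation}

\begin{definition}
A strongly continuous family $U=(U(t,s))_{0\le s\le t\le\tau}$ of contractions on $X$ is a \emph{$D$-Lipschitz evolution family} if $U(t,s)=U(t,\sigma)U(\sigma,s)$ for $s\le\sigma\le t$, and
\begin{equation}\label{lip}
\|U(t,s)y-y\|\le M(t-s)\|y\|_D\qquad(y\in D).
\end{equation}
\end{definition}

Writing $x=(x-y)+y$, we obtain from \eqref{lip} that, for $0\le t-s\le h$,
\begin{equation}\label{Kprop}
\|U(t,s)x-x\|\le2MK(h,x),\qquad K(h,U(t,s)x)\le3MK(h,x).
\end{equation}
By the first inequality and the evolution law, $U(t,s)x$ is continuous in $s$, uniformly in $t$. Strong continuity therefore only has to be checked in the variable $t$.

\subsection{Strong solutions}
Let $q\in(1,\infty)$ and $\mathrm{MR}_q(a,b):=W^{1,q}(a,b;X)\cap L^q(a,b;D)$. As in \cite{ACFP07,K21}, we write $A(\cdot)\in\mathscr{MR}_q(0,\tau)$ if, for all $[a,b]\subset[0,\tau]$ and $f\in L^q(a,b;X)$, the problem $\dot u+A(\cdot)u=f$, $u(a)=0$ has exactly one solution in $\mathrm{MR}_q(a,b)$. The closed graph theorem and extension by zero then give
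\begin{equation}\label{MR}
\|u\|_{L^q(a,b;D)}\le\kappa\|f\|_{L^q(a,b;X)},
\end{equation}
with $\kappa$ independent of $a$ and $b$. We also use the standard inequality for accretive operators,
\begin{equation}\label{accr}
\|u(t)\|\le\|u(s)\|+\int_s^t\|\dot u(\sigma)+A(\sigma)u(\sigma)\|\dd\sigma\qquad(u\in\mathrm{MR}_q(s,t)).
\end{equation}
It holds because $\frac{\mathrm d}{\mathrm d\sigma}\|u\|=\re\langle\dot u,x^*\rangle$ almost everywhere, where $x^*$ is a norming functional of $u(\sigma)$. The following construction of $U$ is that of \cite{ACFP07}.

\begin{proposition}\label{prop:strong}
Let $A(\cdot)\in\mathscr{MR}_q(0,\tau)$. There is a $D$-Lipschitz evolution family $U$ such that, for $x\in D$, the function $U(\cdot,s)x$ is the solution of \eqref{nCP} in $\mathrm{MR}_q(s,\tau)$. For $x\in X$ and $0<h\le\tau-s$,
\begin{equation}\label{Dsmooth}
\Big(\frac1h\int_{s+h/4}^{s+h}\|U(t,s)x\|_D^q\dd t\Big)^{1/q}\le\frac ch\,K(h,x).
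\end{equation}
\end{proposition}

\begin{proof}
For $x\in D$, the solution is $u=x+v$, where $\dot v+A(\cdot)v=-A(\cdot)x$ and $v(s)=0$. By \eqref{accr}, the map $x\mapsto u(t)$ extends to a contraction $U(t,s)$ on $X$, the orbits are continuous, and \eqref{lip} holds. Moreover, \eqref{accr} gives $\|u(t)-U(t,\sigma)y\|\le\|u(\sigma)-y\|$ for $y\in D$. Letting $y\to u(\sigma)$ yields the evolution law.

For $x,y\in D$, put $w(t):=(t-s)(U(t,s)x-y)$. Then $w(s)=0$, and on $[s,s+h]$
$$\|\dot w(t)+A(t)w(t)\|=\|U(t,s)x-y-(t-s)A(t)y\|\le\|x-y\|+2Mh\|y\|_D.$$
Applying \eqref{MR} and taking the infimum over $y$, we get \eqref{Dsmooth} for $x\in D$. It extends to $x\in X$ by density.
\end{proof}

\subsection{Weak solutions in Hilbert spaces}\label{sub:weak}
Here $X$ is a separable Hilbert space, and maximal regularity is not assumed. The self-adjoint operator $\Lambda:=M|A(0)|$ has domain $D$ and satisfies $\|y\|_D\le\|\Lambda y\|\le M^2\|y\|_D$. In particular, $\Lambda\ge1$. For $k\in\mathbb Z$, put
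$$P_k:=\one_{(0,2^k]}(\Lambda),\qquad Q_k:=I-P_k,\qquad\Delta_k:=P_k-P_{k-1}.$$
Then $Q_{-1}=I$, and
\begin{equation}\label{KP}
K(2^{-k},x)\le\|Q_kx\|+2^{-k}\|\Lambda P_kx\|\le cK(2^{-k},x)\qquad(x\in X).
\end{equation}

Let $\cH:=L^2(0,\tau;X)$, $\cD:=L^2(0,\tau;D)$, and $(\cA v)(t):=A(t)v(t)$ for $v\in\cD$. Functions on subintervals are extended by zero, and operators on $X$ act pointwise. For $h>0$, the operator $1+h\cA:\cD\to\cH$ is bijective. Indeed, $T(t):=(1+hA(t))\Lambda^{-1}$ and its inverse are uniformly bounded. By separability, $T(\cdot)^*$ is strongly measurable. Hence so is $T^{-1}=(T^*T)^{-1}T^*$, which is a uniform limit of polynomials in $T$ and $T^*$.

By {\bf(S)}, the form $\fa(u,v):=(\cA u,v)_\cH$ on $\cD$ is sectorial, hence closable \cite[Theorem VI.1.27]{Ka76}. We keep the name $\fa$ for its closure and write $\fa[v]:=\re\fa(v,v)$. The domain $\cV\subset\cH$ of the closure is a Hilbert space with $\|v\|_\cV^2:=\|v\|_\cH^2+\fa[v]$. It contains $\cD$ densely, and
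\begin{equation}\label{CS}
|\fa(u,v)|\le(1+\cot\delta)\,\fa[u]^{1/2}\fa[v]^{1/2}\qquad(u,v\in\cV).
\end{equation}
By density, each real $\chi\in L^\infty(0,\tau)$ acts on $\cV$ with norm at most $\|\chi\|_\infty$, and $\fa(\chi u,v)=\fa(u,\chi v)$.

The space $\cV$ need not be an interpolation space between $\cH$ and $\cD$. The next lemma serves as a substitute.

\begin{lemma}\label{lem:V}
There is $\alpha\in(0,1)$, depending only on $M$ and $\delta$, such that the following hold for $v\in\cV$ and $k\in\mathbb Z$.
\begin{itemize}
\item[{\rm(i)}] $2^{k/2}\|Q_kv\|_\cH+2^{-k/2}\|\Lambda P_kv\|_\cH\le c\|v\|_\cV$.
\item[{\rm(ii)}] $\|P_kv\|_\cV\le c\|v\|_\cV$, and $P_kv\to v$ in $\cV$ as $k\to\infty$.
\item[{\rm(iii)}] If $N$ is a power of $2$, then $\sum_{j=k+1}^{k+N}2^{j/2}\|\Delta_jv\|_\cH\le cN^{1-\alpha}\|Q_kv\|_\cV$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h:=2^{-k}$ and $w:=(1+h\cA)^{-1}v$. Since $v-w=h\cA w$, we have
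$$h^{-1}\|v-w\|_\cH^2+\fa[w]=\re\fa(w,v)\le c\,\fa[w]^{1/2}\fa[v]^{1/2}.$$
Together with $\|\Lambda w\|_\cH\le c\|\cA w\|_\cH$, this gives
$$\fa[w]^{1/2}+h^{-1/2}\|v-w\|_\cH+h^{1/2}\|\Lambda w\|_\cH\le c\|v\|_\cV.$$
Now (i) follows from \eqref{KP}. The function $g:=P_kv-w=(v-w)-Q_kv$ belongs to $\cD$, and
$$\fa[g]\le M\|\Lambda g\|_\cH\|g\|_\cH\le c\,h^{-1/2}h^{1/2}\|v\|_\cV^2.$$
Hence $\fa[P_kv]\le c\|v\|_\cV^2$. This proves the bound in (ii). The convergence is clear for $v\in\cD$ and extends by density.

For (iii), we use the argument of \cite{GG71,J72}. Let $B:=\sup_k\|P_k\|_{\cL(\cV)}$, and take adjoints in $\cV$. Put $g_j:=\Delta_j^*\Delta_jv/\|\Delta_jv\|_\cV$, with $g_j:=0$ if $\Delta_jv=0$. Then $\|g_j\|_\cV\le2B$ and $(v,g_j)_\cV=\|\Delta_jv\|_\cV$. Consider two adjacent blocks $a=\sum_{i<j\le m}g_j$ and $b=\sum_{m<j\le l}g_j$. We have $a=P_m^*(a-b)$, so
$$\mu:=\max\{\|a\|_\cV,\|b\|_\cV\}\le(B+1)\|a-b\|_\cV.$$
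Define $\alpha$ by $4^{1-\alpha}=4-(B+1)^{-2}$. The parallelogram identity gives $\|a+b\|_\cV\le2^{1-\alpha}\mu$. By induction on $\log_2N$, a sum of $N$ consecutive $g_j$ has norm at most $2BN^{1-\alpha}$. Pairing it with $v$, we get
$$\sum_{j=k+1}^{k+N}\|\Delta_jv\|_\cV\le2BN^{1-\alpha}\|v\|_\cV.$$
Replace $v$ by $Q_kv$, which leaves the left-hand side unchanged. Finally, $2^{j/2}\|\Delta_jv\|_\cH\le c\|\Delta_jv\|_\cV$ by (i), because $\Delta_j=Q_{j-1}\Delta_j$.
\end{proof}

\begin{definition}
Let $J=[s,s']\subset[0,\tau]$, $x\in X$ and $f\in L^2(J;X)$. A \emph{weak solution on $J$ with data $(x,f)$} is a function $u\in\cV$, vanishing outside $J$, such that
\begin{equation}\label{weak}
-\int_J(u,\dot\varphi)\dd t+\fa(u,\varphi)=(x,\varphi(s))+\int_J(f,\varphi)\dd t
\end{equation}
for all $\varphi\in W^{1,2}(J;D)$ with $\varphi(s')=0$.
\end{definition}

\begin{proposition}\label{prop:weak}
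For all data $(x,f)$ there is exactly one weak solution $u$. It belongs to $C(J;X)$, and for $k\in\mathbb Z$ and $t\in J$,
\begin{equation}\label{energy}
\tfrac12\|Q_ku(t)\|^2+\fa[\one_{[s,t]}Q_ku]=\tfrac12\|Q_kx\|^2+\re\int_s^t(f-\cA P_ku,Q_ku)\dd\sigma.
\end{equation}
The solutions with $f=0$ define a $D$-Lipschitz evolution family $U$, and $\|U(\cdot,s)x\|_\cV\le c\|x\|$.
\end{proposition}

\begin{proof}
\emph{Existence}: This is Lions' argument. His representation theorem \cite[Chapter III, Theorem 1.1]{Li61} concerns a pre-Hilbert space $\Phi$ continuously embedded in a Hilbert space $V$, and a sesquilinear form $E$ on $V\times\Phi$. If $E$ is continuous in the first variable and $|E(\varphi,\varphi)|\ge\|\varphi\|_\Phi^2$, then every continuous antilinear functional on $\Phi$ equals $E(u,\cdot)$ for some $u\in V$. The substitution $u=e^{t-s}\tilde u$ replaces $\fa$ by $\fa+(\cdot,\cdot)_\cH$ in \eqref{weak}. The new left-hand side $E$ satisfies $\re E(\varphi,\varphi)=\frac12\|\varphi(s)\|^2+\|\varphi\|_\cV^2$. We take this quantity as $\|\varphi\|_\Phi^2$ on the test functions, and apply the theorem with $V=\one_J\cV$.

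\emph{Energy identity}: Let $u$ be any weak solution. For $\psi\in\cH$ and $n\ge0$, we have $|\fa(u,P_n\psi)|\le c2^{n/2}\|u\|_\cV\|\psi\|_\cH$. Testing \eqref{weak} with functions that take values in $P_nX$, we find that $P_nu\in W^{1,2}(J;X)$, that $(P_nu)(s)=P_nx$, and that
\begin{equation}\label{galerkin}
\int_J\Big(\frac{\mathrm d}{\mathrm dt}P_nu,\psi\Big)\dd t+\fa(u,P_n\psi)=\int_J(f,P_n\psi)\dd t\qquad(\psi\in L^2(J;X)).
\end{equation}
For $n>k$, put $P:=P_n-P_k$ and choose $\psi=\one_{[s,t]}Pu$. Then
$$\tfrac12\|Pu(t)\|^2+\re\fa(u,\one_{[s,t]}Pu)=\tfrac12\|Px\|^2+\re\int_s^t(f,Pu)\dd\sigma.$$
By Lemma \ref{lem:V}(ii) and \eqref{CS}, the sequence $(P_nu)$ is Cauchy in $C(J;X)$. So $u$ is continuous. Letting $n\to\infty$ and writing $u=P_ku+Q_ku$, we obtain \eqref{energy}.

\emph{Uniqueness and evolution family}: For $k=-1$, \eqref{energy} and the quadratic Gronwall lemma give $\|u(t)\|\le\|x\|+\int_s^t\|f\|\dd\sigma$. This implies uniqueness and contractivity. It also implies \eqref{lip}, since $y-U(\cdot,s)y$ has data $(0,A(\cdot)y)$. The bound in $\cV$ follows from \eqref{energy} as well. Finally, integrate by parts in \eqref{galerkin} on a subinterval $[\sigma,\sigma']$ and let $n\to\infty$. This shows that $u$ restricts to the weak solution on $[\sigma,\sigma']$ with data $(u(\sigma),f)$, which is the evolution law.
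\end{proof}

A solution $u\in\mathrm{MR}_q(s,\tau)$ is a weak solution, because $P_nu\to u$ in $L^1(s,\tau;D)\cap C([s,\tau];X)$, and therefore in $\cV$. So the two constructions of $U$ agree when both apply.

\section{Main results}\label{sec:3}

Put $R_n:=n(n+A(0))^{-1}$ for $n\ge1$. These operators are uniformly bounded and converge strongly to the identity on $X$ and on $D$, hence also on $Z_p$.

\begin{definition}\label{def:adm}
Let $C\in\cL(D,Y)$ and $p\in(1,\infty)$. In the situation of Proposition \ref{prop:strong}, $C$ is \emph{$p$-admissible for $A(\cdot)$} if for each $s\in[0,\tau)$ there is $\gamma(s)<\infty$ with
\begin{equation}\label{adm}
\int_s^\tau\|CU(t,s)x\|_Y^p\dd t\le\gamma(s)^p\|x\|^p\qquad(x\in D).
\end{equation}
In the situation of Proposition \ref{prop:weak}, $C$ is \emph{$p$-admissible for $A(\cdot)$ in the regularized sense} if \eqref{adm} holds for all the operators $CR_n$, with $\gamma(s)$ independent of $n$.
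\end{definition}

The first notion is the one used in \cite{K21}. For a constant family, the second reduces to admissibility for the semigroup. In both cases \eqref{adm} extends to all $x\in X$; in the first case this follows from \eqref{Dsmooth} and Fatou's lemma.

We start with the necessity of \eqref{W}.

\begin{lemma}\label{lem:nec}
Let $X$ be reflexive. If $C$ is $p$-admissible for $A(\cdot)$ in either sense, or for one operator $A(t_0)$, then \eqref{W} holds.
\end{lemma}

\begin{proof}
In the last case, let $U(t,s):=e^{-(t-s)A(t_0)}$. By Baire's theorem, there is $\gamma$ such that $E:=\{s:\gamma(s)\le\gamma\}$ is dense in some interval $[s_0,s_0+h_0]$ with $s_0\in E$ and $h_0>0$. Let $0\ne y\in D$ and $0<h\le h_0$. Take a partition $s_0<\dots<s_m=s_0+h$ with $s_1,\dots,s_{m-1}\in E$. For $t\in[s_j,s_{j+1})$, put
$$w(t):=U(t,s_j)y=U(t,s_0)y+\sum_{i=1}^jU(t,s_i)\big(y-U(s_i,s_{i-1})y\big).$$
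By \eqref{adm} and \eqref{lip},
\begin{equation}\label{saw}
\|Cw\|_{L^p(s_0,s_0+h;Y)}\le\gamma\big(\|y\|+Mh\|y\|_D\big),
\end{equation}
with $CR_n$ in place of $C$ in the regularized case. As the mesh tends to zero, $w\to y$ uniformly in $X$. We claim that
\begin{equation}\label{additive}
h^{1/p}\|Cy\|_Y\le\gamma\big(\|y\|+Mh\|y\|_D\big).
\end{equation}
In the regularized case, let first the mesh tend to zero in \eqref{saw}, and then $n\to\infty$. In the other two cases, $\int_{s_j}^{s_{j+1}}\|w\|_D\dd t\le c(s_{j+1}-s_j)\|y\|_D$. For the semigroup this is clear, and otherwise it follows from \eqref{MR} applied to $w-y$. The mean values of $w$ over $[s_0,s_0+h]$ are therefore bounded in $D$. Since $D$ is reflexive by {\bf(S)}, they converge weakly to $y$ in $D$. Now \eqref{additive} follows from \eqref{saw} and H\"older's inequality. The choice $h=h_0\|y\|/\|y\|_D$ gives \eqref{W}.
\end{proof}

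For sufficiency, we estimate the trajectories in $L^r(s,\tau;Z_r)$. Let $U$ be a $D$-Lipschitz evolution family and $r\in(1,\infty)$. We call $U$ \emph{$r$-smoothing} if there is $\theta>1/r$ such that
\begin{equation}\label{LS}
\Big(\frac1h\int_{s+h/2}^{s+h}K(\varepsilon h,U(t,s)x)^r\dd t\Big)^{1/r}\le c\,\varepsilon^\theta K(h,x)
\end{equation}
for all $x\in X$, $0\le s<s+h\le\tau$ and $0<\varepsilon\le1$. Given $s$ and $x$, we write $T:=\tau-s$, $u(t):=U(s+t,s)x$, and
$$G(\lambda):=\Big(\int_0^TK(\lambda t,u(t))^r\frac{\mathrm dt}t\Big)^{1/r},\qquad d:=\Big(\int_0^{T/2}\|u(2t)-u(t)\|^r\frac{\mathrm dt}t\Big)^{1/r}.$$
For an analytic semigroup, $K(t,e^{-tA}x)$ dominates $\|tAe^{-2tA}x\|$ up to a constant. So $G(1)$ plays the role of the Littlewood--Paley--Stein $g$-function.

\begin{lemma}\label{lem:G}
If $U$ is $r$-smoothing, then
\begin{gather}
G(2\lambda)\le G(\lambda)+d+\|x\|\qquad(\lambda>0),\label{G1}\\
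G(\varepsilon)\le c\,\varepsilon^\theta G(1)\qquad(0<\varepsilon\le1),\label{G2}\\
\|u\|_{L^r(0,T;Z_r)}\le c\big(G(1)+\|x\|\big).\label{G3}
\end{gather}
\end{lemma}

\begin{proof}
For $t\le T/2$, we have $K(2\lambda t,u(t))\le K(2\lambda t,u(2t))+\|u(2t)-u(t)\|$. For $t>T/2$, we have $K(2\lambda t,u(t))\le\|x\|$. This gives \eqref{G1}.

Let $0<b\le T$ and $\sigma\in[b/4,b/2]$. Apply \eqref{LS} with initial time $s+\sigma$, initial value $u(\sigma)$, and $h=b-\sigma$. Since $\sigma+h/2\le3b/4$ and $b/2\le h\le3\sigma$, we obtain
$$\int_{3b/4}^bK(\varepsilon t,u(t))^r\frac{\mathrm dt}t\le c\,\varepsilon^{\theta r}K(\sigma,u(\sigma))^r.$$
Integrate over $[b/4,b/2]$ with respect to $\mathrm d\sigma/\sigma$, and sum over $b=(3/4)^nT$, $n\ge0$. The intervals $[b/4,b/2]$ have bounded overlap, so \eqref{G2} follows.

By \eqref{Kprop}, $d\le2MG(1)$. Hence \eqref{G1} gives $G(\lambda)\le c(1+\log\lambda)(G(1)+\|x\|)$ for $\lambda\ge1$. Substituting $h=\lambda t$ in the norm of $Z_r$ and using Minkowski's inequality, we get
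$$\|u\|_{L^r(0,T;Z_r)}\le\int_0^\infty\lambda^{-1/r}G(\lambda)\frac{\mathrm d\lambda}\lambda.$$
Since $\theta>1/r$, this proves \eqref{G3}. When the bound is finite, $u$ is measurable in $Z_r$ as the almost everywhere limit of $R_nu$.
\end{proof}

\subsection{Uniformly convex spaces}
Recall that $X$ is uniformly convex of power type $r\in[2,\infty)$ if
\begin{equation}\label{UC}
\|x-y\|^r\le c\Big(1-\Big\|\frac{x+y}2\Big\|\Big)\qquad(\|x\|,\|y\|\le1).
\end{equation}
The spaces $L^q$, $1<q<\infty$, have this property with $r=\max\{2,q\}$. The next lemma bounds the displacement of a trajectory by its loss of norm, up to a term on a much smaller time scale.

\begin{lemma}\label{lem:harnack}
Assume \eqref{UC}. Let $U$ be the family of Proposition \ref{prop:strong}, or let $U(t,s)=e^{-(t-s)A(t_0)}$. For each $\varepsilon\in(0,1]$ there is $c_\varepsilon$ such that, for all $s<t$ and $x\in X$,
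$$\|U(t,s)x-x\|\le c_\varepsilon\big(\|x\|^r-\|U(t,s)x\|^r\big)^{1/r}+2MK(\varepsilon(t-s),x).$$
\end{lemma}

\begin{proof}
We may assume that $x\in D$ and $\|x\|=1$. Divide $[s,t]$ into consecutive intervals $J_1,\dots,J_n$ of length $h$, choose $t_i\in J_i$, and put
$$F(z):=e^{-zhA(t_n)}\cdots e^{-zhA(t_1)}x\qquad(z\in\Sigma_\delta).$$
In the semigroup case, put $F(z):=e^{-z(t-s)A(t_0)}x$ instead. The function $F$ is holomorphic, with values in the unit ball. Choose $x^*$ of norm one with $\langle F(1),x^*\rangle=\|F(1)\|$. Then $H(z):=1-\re\langle F(z),x^*\rangle$ is nonnegative and harmonic on $\Sigma_\delta$. Harnack's inequality gives $H(\varepsilon)\le c_\varepsilon H(1)$, with a constant depending only on $\varepsilon$ and $\delta$. By \eqref{UC},
$$\|F(1)-F(\varepsilon)\|^r\le c\,\frac{H(1)+H(\varepsilon)}2\le c_\varepsilon\big(1-\|F(1)\|^r\big).$$
A telescoping sum shows that $\|F(\varepsilon)-x\|\le2\|x-y\|+M\varepsilon(t-s)\|y\|_D$ for all $y\in D$. This proves the assertion with $F(1)$ in place of $U(t,s)x$, with constants independent of $n$ and of the points $t_i$. In particular, it settles the semigroup case.

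It remains to approximate $U(t,s)x$ by vectors $F(1)$. Let $v:=U(\cdot,s)x\in\mathrm{MR}_q(s,t)$, and let $\tilde A:=A(t_i)$ on $J_i$. Inequality \eqref{accr} for the family $\tilde A$ gives
$$\|v(t)-F(1)\|\le\int_s^t\|(\tilde A(\sigma)-A(\sigma))v(\sigma)\|\dd\sigma.$$
Approximate $v$ in $L^1(s,t;D)$ by a simple function with values $y_1,\dots,y_l$, and put $g:=(A(\cdot)y_1,\dots,A(\cdot)y_l)\in L^1(s,t;X^l)$. By the density of continuous functions,
$$\sum_{i=1}^n\frac1h\int_{J_i}\int_{J_i}\|g(\sigma)-g(\sigma')\|\dd\sigma\dd\sigma'\longrightarrow0\qquad(n\to\infty).$$
So $n$ and the $t_i$ can be chosen to make $\sum_i\int_{J_i}\|g(\sigma)-g(t_i)\|\dd\sigma$ arbitrarily small. Hence $\|v(t)-F(1)\|$ can be made arbitrarily small.
\end{proof}

\begin{thm}\label{thm:banach}
Let $X$ be uniformly convex of power type $r$. Assume that $A(\cdot)$ satisfies {\bf(S)} and belongs to $\mathscr{MR}_q(0,\tau)$ for some $q\in(1,\infty)$. Let $p\in[r,\infty)$. Then
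\begin{equation}\label{main}
\int_s^\tau\|U(t,s)x\|_{Z_p}^p\dd t\le c\|x\|^p\qquad(x\in X,\ 0\le s<\tau).
\end{equation}
Moreover, the following assertions are equivalent for $C\in\cL(D,Y)$:
\begin{itemize}
\item[{\rm(i)}] $C$ is $p$-admissible for $A(\cdot)$;
\item[{\rm(ii)}] $C$ is $p$-admissible for $A(t)$ for every $t\in[0,\tau]$;
\item[{\rm(iii)}] $C$ is $p$-admissible for $A(t)$ for some $t\in[0,\tau]$;
\item[{\rm(iv)}] $C$ satisfies \eqref{W}.
\end{itemize}
In this case, the admissibility constants can be chosen independently of $s$ and $t$.
\end{thm}

\begin{proof}
\emph{Step 1: $U$ is $r$-smoothing.} By \eqref{Kprop}, it suffices to prove \eqref{LS} for $\varepsilon\le1/4$. Put $\phi(t):=K(\varepsilon h,U(t,s)x)$. Since $\phi(t)\le\varepsilon h\|U(t,s)x\|_D$, estimate \eqref{Dsmooth} gives
$$\Big(\frac1h\int_{s+h/4}^{s+h}\phi^q\dd t\Big)^{1/q}\le c\,\varepsilon K(h,x).$$
Let $t\in[s+h/2,s+h]$. By \eqref{Kprop}, $\phi(t)\le3M\phi(t')$ for $t'\in[t-\varepsilon h,t]$. Averaging the $q$-th powers over $t'$, we get $\phi(t)\le c\,\varepsilon^{1-1/q}K(h,x)$. Writing $\phi^r=\phi^{r-1}\phi$, we conclude that
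$$\frac1h\int_{s+h/2}^{s+h}\phi^r\dd t\le c\,\varepsilon^{1+(r-1)(1-1/q)}K(h,x)^r.$$
This is \eqref{LS} with $\theta r=1+(r-1)(1-1/q)>1$.

\emph{Step 2: $G(1)\le c\|x\|$ for $x\in D$.} By \eqref{Kprop}, $K(t,u(t))\le3Mt\|x\|_D$, so $G(1)$ is finite. A change of variables gives
$$\int_0^{T/2}\big(\|u(t)\|^r-\|u(2t)\|^r\big)\frac{\mathrm dt}t\le\lim_{\eta\downarrow0}\int_\eta^{2\eta}\|u(t)\|^r\frac{\mathrm dt}t\le\|x\|^r.$$
Applying Lemma \ref{lem:harnack} on the intervals $[s+t,s+2t]$, we therefore obtain $d\le c_\varepsilon\|x\|+2MG(\varepsilon)$. Take $\varepsilon=2^{-n}$. Then \eqref{G1} and \eqref{G2} yield
$$G(1)\le G(\varepsilon)+n(d+\|x\|)\le c(1+2Mn)2^{-n\theta}G(1)+n(c_\varepsilon+1)\|x\|.$$
Fix $n$ so large that the coefficient of $G(1)$ on the right is at most $1/2$. The claim follows.

\emph{Step 3: conclusion.} Step 2, \eqref{G3} and \eqref{interp} prove \eqref{main} for $x\in D$, and hence for $x\in X$ by density. An operator satisfying \eqref{W} is bounded on $Z_p$, so (iv) implies (i).

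Next, let $U(t,s)=e^{-(t-s)A(t_0)}$. Cauchy's estimate and {\bf(S)} give $\|e^{-\sigma A(t_0)}x\|_D\le cK(\sigma,x)/\sigma$. So \eqref{Dsmooth} holds for this family too, uniformly in $t_0$ and without any maximal regularity assumption. Steps 1 and 2 apply to it, and (iv) implies (ii). Clearly (ii) implies (iii). Since $X$ is reflexive, each of (i) and (iii) implies (iv) by Lemma \ref{lem:nec}.
\end{proof}

\begin{remark}
If each $A(t)$ has maximal regularity and $A(\cdot)$ is relatively continuous, then $A(\cdot)\in\mathscr{MR}_q(0,\tau)$ by \cite[Theorem 2.7]{ACFP07}. So under {\bf(S)} and \eqref{UC}, and for $p\ge r$, the equivalence of \cite{K21} holds in particular for all such families, whatever their modulus of continuity.
\end{remark}

\subsection{Hilbert spaces}
We return to the setting of Subsection \ref{sub:weak}. The energy identity gives \eqref{LS} with $r=2$ and $\theta=1/2$, whereas Lemma \ref{lem:G} needs $\theta>1/2$. The improvement comes from Lemma \ref{lem:V}(iii).

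\begin{proposition}\label{prop:meyers}
The family $U$ of Proposition \ref{prop:weak} is $2$-smoothing, with an exponent $\theta\in(1/2,1)$ that depends only on $M$, $\delta$ and $\tau$.
\end{proposition}

\begin{proof}
Let $J:=[s,s+h]$ and $K_0:=K(h,x)$, and choose $m\in\mathbb Z$ with $2^{-m}\le h<2^{1-m}$. On $J$, put
$$f(t):=h^{-1}U(t,s)x,\qquad v(t):=(t-s)f(t).$$
Then $v$ is the weak solution on $J$ with data $(0,f)$. For $k\ge m$, define
$$\beta_k:=2^{-k/2}\|\Lambda P_kv\|_\cH+2^{-(k-m)/2}K_0,\qquad\rho_k:=2^{k/2}\|\Delta_kv\|_\cH.$$
By \eqref{KP} and \eqref{Kprop}, we have $\|Q_mU(t,s)x\|+2^{-m}\|\Lambda P_mU(t,s)x\|\le cK_0$ on $J$. Consequently,
\begin{equation}\label{start}
\beta_m\le cK_0,\qquad2^{-k/2}\|Q_kf\|_\cH\le c2^{-(k-m)/2}K_0\le c\beta_k\quad(k\ge m).
\end{equation}
The energy identity \eqref{energy}, used for all $t\in J$, gives
$$\|Q_kv\|_\cV^2\le(1+2\tau)\big(\|Q_kf\|_\cH+M\|\Lambda P_kv\|_\cH\big)\|Q_kv\|_\cH.$$
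Lemma \ref{lem:V}(i), applied to $Q_kv$, gives $\|Q_kv\|_\cH\le c2^{-k/2}\|Q_kv\|_\cV$. With \eqref{start}, we obtain
\begin{equation}\label{cacc}
\|Q_kv\|_\cV\le c\beta_k\qquad(k\ge m).
\end{equation}
By \eqref{cacc} and parts (i) and (iii) of Lemma \ref{lem:V}, for $k\ge m$ and $N$ a power of $2$,
\begin{equation}\label{rho}
\sup_{j>k}\rho_j\le c\beta_k,\qquad\sum_{j=k+1}^{k+N}\rho_j\le cN^{1-\alpha}\beta_k.
\end{equation}

On the other hand, the definitions give $\beta_{k+1}\le2^{-1/2}\beta_k+\rho_{k+1}$. Hence
$$\beta_l\le2^{-(l-k)/2}\beta_k+\sum_{j=k+1}^l2^{-(l-j)/2}\rho_j\qquad(l\ge k\ge m).$$
Inserting \eqref{rho}, we find that $\beta_l\le c\beta_k$ whenever $l\ge k\ge m$, and that $\sum_{l=k+1}^{k+N}\beta_l\le cN^{1-\alpha}\beta_k$. Together, these two estimates give
$$N\beta_{k+N}\le c\sum_{l=k+1}^{k+N}\beta_l\le cN^{1-\alpha}\beta_k.$$
Fix $N\ge4$ with $cN^{-\alpha}\le1/2$. Then $\beta_{k+N}\le\beta_k/2$, and so $\beta_k\le c2^{-(k-m)/N}K_0$ for all $k\ge m$.

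Given $\varepsilon\in(0,1]$, choose $k\ge m$ with $2^{-k}\le\varepsilon h<2^{1-k}$. By \eqref{KP} and \eqref{cacc},
$$\|K(\varepsilon h,v(\cdot))\|_{L^2(J)}\le2\|Q_kv\|_\cH+2^{1-k}\|\Lambda P_kv\|_\cH\le c2^{-k/2}\beta_k\le c\,h^{1/2}\varepsilon^{\frac12+\frac1N}K_0.$$
Since $(t-s)/h\ge1/2$ on the second half of $J$, this is \eqref{LS} with $\theta=\frac12+\frac1N$.
\end{proof}

\begin{thm}\label{thm:hilbert}
Let $X$ be a separable Hilbert space, let $A(\cdot)$ satisfy {\bf(S)}, and let $U$ be the evolution family of weak solutions. There is $\vartheta\in(1/2,1)$, depending only on $M$, $\delta$ and $\tau$, such that
$$U(\cdot,s)x\in L^2_{loc}\big((s,\tau];(X,D)_{\vartheta,1}\big)\qquad(x\in X,\ 0\le s<\tau).$$
For $p\in[2,\infty)$, estimate \eqref{main} holds with a constant depending only on $M$, $\delta$, $\tau$ and $p$. For these $p$, assertions {\rm(i)--(iv)} of Theorem \ref{thm:banach} are equivalent, where {\rm(i)} is meant in the regularized sense. If they hold and $\bar C$ denotes the extension of $C$ to $Z_p$, then $CR_nU(\cdot,s)x\to\bar CU(\cdot,s)x$ almost everywhere and in $L^p(s,\tau;Y)$.
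\end{thm}

\begin{proof}
By Proposition \ref{prop:meyers} and Minkowski's inequality, the first assertion holds for every $\vartheta\in(1/2,\theta)$.

Let $v:=U(\cdot,s)x$ and $J_k:=\{t\in(s,\tau]:2^{-k-1}<t-s\le2^{-k}\}$ for $k\in\mathbb Z$. The functions $\one_{J_k}v$ are orthogonal in $\cV$. Thus \eqref{KP}, Lemma \ref{lem:V}(i) and Proposition \ref{prop:weak} give, for $r=2$,
$$G(1)^2\le\sum_k2^{k+1}\int_{J_k}K(2^{-k},v(t))^2\dd t\le c\sum_k\|\one_{J_k}v\|_\cV^2\le c\|v\|_\cV^2\le c\|x\|^2.$$
Now \eqref{main} follows from Proposition \ref{prop:meyers}, \eqref{G3} and \eqref{interp}. The operators $R_n$ are uniformly bounded on $Z_p$ and converge strongly there. So (iv) implies (i), and the last assertion follows by dominated convergence. Lemma \ref{lem:nec} shows that (i) implies (iv). The equivalence of (ii), (iii) and (iv) was obtained in the proof of Theorem \ref{thm:banach} without maximal regularity.
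\end{proof}

\begin{remark}
We do not know whether maximal regularity can also be removed from Theorem \ref{thm:banach} when $X$ is not a Hilbert space.
\end{remark}

\section{Examples}\label{sec:4}

We begin with an application of each theorem.

\begin{example}
Let $n\ge2$, $q\in[2,\infty)$, $X:=L^q(\mathbb R^n)$ and $D:=W^{2,q}(\mathbb R^n)$. Put $A(t)y:=y-\operatorname{div}(a(t,\cdot)\nabla y)$. The matrix $a$ is real, symmetric, bounded and uniformly elliptic. It is measurable in $t$ and uniformly Lipschitz in the space variable. Condition {\bf(S)} follows from elliptic regularity and the sector contractivity of symmetric submarkovian semigroups on $L^q$ \cite[Chapter 3]{O05}. Moreover, $A(\cdot)\in\mathscr{MR}_q(0,\tau)$ by \cite{Kr07}.

Let $C$ be the restriction to $\mathbb R^{n-2}\times\{0\}$, with $Y:=L^q(\mathbb R^{n-2})$. For $n=2$ this is a point observation. The Gagliardo--Nirenberg inequality in the last two variables and H\"older's inequality give \eqref{W} with $p=q$, and scaling shows that \eqref{W} fails for $p>q$. By Theorem \ref{thm:banach}, $C$ is admissible for $A(\cdot)$ at the critical exponent $p=q$.
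\end{example}

In the remaining examples, $\tau=1$, the vectors $(e_k)_{k\ge0}$ form the canonical basis of a sequence space $X$, and $Y=X$. We put
$$\Lambda e_k:=4^ke_k,\qquad Se_k:=e_{k+1},\qquad I_k:=(4^{-k-1},4^{-k}],$$
and we let $D$ be the domain of $\Lambda$, with $\|y\|_D:=\|\Lambda y\|$.

\begin{example}\label{ex:kato}
The following is a time-dependent variant of the example in \cite{M72}. On $X=\ell^2$, put
$$A(t):=\big(I-\tfrac12e^{it}S^*\big)^{1/2}\Lambda,$$
where the square root is given by the binomial series. These operators are isomorphisms from $D$ onto $X$, uniformly in $t$. For $y\in D$, let $z:=\Lambda^{1/2}y$ and $\hat z(\xi):=\sum_kz_ke^{ik\xi}$. Since $\Lambda^{1/2}S^*=\frac12S^*\Lambda^{1/2}$, we have
$$(A(t)y,y)=\frac1{2\pi}\int_{-\pi}^\pi\big(1-e^{i(t-\xi)}\big)^{1/2}|\hat z(\xi)|^2\dd\xi\in\overline{\Sigma_{\pi/4}}.$$
So {\bf(S)} holds with $\delta=\pi/4$.

Fix $t$, and take $z_k=e^{-ikt}$ for $k<N$ and $z_k=0$ otherwise. Then $\|y\|\le2$, $\|\Lambda^{1/2}y\|^2=N$, and $|\hat z|^2/N$ is the Fej\'er kernel centered at $t$. As $N\to\infty$, the quantity $N^{-1}\re(A(t')y,y)$ tends to zero for $t'=t$, and to a positive number for every other $t'\in[0,1]$. Hence no form domain is contained in another one, and none is contained in $D(\Lambda^{1/2})=[X,D]_{1/2}$. Nevertheless, Theorem \ref{thm:hilbert} shows that $\Lambda^{1/2}$ is $2$-admissible, in the regularized sense, for $A(\sigma(\cdot))$ for every measurable $\sigma:[0,1]\to[0,1]$. The constant does not depend on $\sigma$.
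\end{example}

Next we show that contractivity on a sector cannot be weakened to contractivity for real times together with uniform analyticity, even under maximal regularity.

\begin{example}
Let $X=\ell^2$ and $p\ge2$. Suppose that $k$ is not a perfect square and $t\in I_k$. Put $\nu_k:=\frac{2\pi}34^k$ and $\psi(t):=\nu_k(t-4^{-k-1})\in(0,\pi/2]$, and let
$$v(t):=\cos\psi(t)\,e_{k+1}+\sin\psi(t)\,e_k,\qquad w(t):=-\sin\psi(t)\,e_{k+1}+\cos\psi(t)\,e_k.$$
Define $A(t)$ by
$$A(t)v(t):=-\nu_kw(t),\qquad A(t)w(t):=\nu_k\big(v(t)+w(t)\big),\qquad A(t)e_j:=4^je_j\quad(j\ne k,k+1).$$
For all other $t\in[0,1]$, let $A(t):=\Lambda$.

The matrix $\left(\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right)$ is accretive and has eigenvalues $e^{\pm i\pi/3}$. Therefore the $A(t)$ are isomorphisms from $D$ onto $X$, uniformly in $t$. Their semigroups are contractive for real times and uniformly bounded on $\Sigma_{\pi/6}$. The operator $C:=\Lambda^{1/p}$ satisfies \eqref{W}, so it is $p$-admissible for $\Lambda$. It is then $p$-admissible for every $A(t)$, which differs from $\Lambda$ only on a two-dimensional reducing subspace.

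We also have $A(\cdot)\in\mathscr{MR}_2(0,1)$. Indeed, $\|A(t)-\Lambda\|_{\cL(X)}\le c/t$. If $f$ vanishes near $0$, a strong solution $u$ with initial value zero exists by bounded perturbation. By \eqref{accr} and Hardy's inequality, $\|(A(\cdot)-\Lambda)u\|_{L^2}\le c\|f\|_{L^2}$. The maximal regularity of $\Lambda$ then gives $\|u\|_{\mathrm{MR}_2}\le c\|f\|_{L^2}$. Existence for all $f$ follows by density, and uniqueness follows from \eqref{accr}.

Now let $m=(n+1)^2$. For $t\le4^{-m}$ we have $A(t)e_m=4^me_m$, so $U(4^{-m},0)e_m=e^{-1}e_m$. On each $I_k$ with $n^2<k<m$, the function $v$ solves $\dot v+A(\cdot)v=0$ and moves from $e_{k+1}$ to $e_k$. Thus $U(t,0)e_m=e^{-1}v(t)$ on these $2n$ intervals, and
$$\int_0^1\|CU(t,0)e_m\|^p\dd t\ge e^{-p}\sum_{n^2<k<m}4^k|I_k|=\tfrac32\,n\,e^{-p}.$$
Hence $C$ is not $p$-admissible for $A(\cdot)$. By Fatou's lemma, it is not admissible in the regularized sense either.
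\end{example}

Finally, we turn to the range of $p$. In Theorem \ref{thm:banach}, the implication from (iv) to (i) can fail for every $p<r$, already for a constant family. Take $X=\ell^r$, $A(t)=\Lambda$, $C=\Lambda^{1/p}$ and $x=e_0+\dots+e_{N-1}$. Each $I_k$ with $k<N$ contributes at least $\frac34e^{-p}$ to the integral in \eqref{adm} with $s=0$, while $\|x\|^p=N^{p/r}$. In Theorem \ref{thm:hilbert}, even the implication from (ii) to (i) fails for every $p<2$.

\begin{example}
Let $X=\ell^2$ and $p\in(1,2)$. Choose $\beta\in(1/2,1/p)$ and $b\in(2^{1-2\beta},1)$, and put
$$A(t):=e^{2it\Lambda}(1-2i-2bS)\Lambda e^{-2it\Lambda},\qquad C:=\Lambda^\beta.$$
Since $|1-2i|>2$, these operators are isomorphisms from $D$ onto $X$, uniformly in $t$. With $z:=\Lambda^{1/2}e^{-2it\Lambda}y$, we have $(A(t)y,y)=(1-2i)\|z\|^2-b(Sz,z)$. As $b<1$, condition {\bf(S)} holds. Moreover, $\|Ce^{-\sigma A(t)}\|\le c\sigma^{-\beta}$ and $\beta p<1$. So $C$ is $p$-admissible for every $A(t)$, uniformly in $t$.

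Let $w(t):=e^{-2it\Lambda}U(t,0)e_0$. Testing \eqref{weak} with multiples of $e_k$, we find that
$$w_0(t)=e^{-t},\qquad\dot w_k=-4^kw_k+\tfrac b2\,4^kw_{k-1},\quad w_k(0)=0\qquad(k\ge1).$$
Hence $w_k=(b/2)^k\,w_0*\mu_k$, where $\mu_k$ is the convolution of the probability densities $4^je^{-4^jt}$, $1\le j\le k$, on $(0,\infty)$. The mean of $\mu_k$ is less than $1/3$, so $\mu_k$ gives mass at least $1/2$ to $[0,2/3]$. It follows that $w_k(t)\ge(b/2)^k/(2e)$ for $t\in[2/3,1]$. Since $4^\beta b/2>1$, the vector $U(t,0)e_0$ does not belong to $D(\Lambda^\beta)$ for these $t$, and $\|CR_nU(t,0)e_0\|\to\infty$. By Fatou's lemma, $C$ is not $p$-admissible for $A(\cdot)$ in the regularized sense.

This example also shows that {\bf(S)} does not imply maximal regularity, and that no $\vartheta>1/2$ works in Theorem \ref{thm:hilbert} for all $\delta$ at once.
\end{example}

\end{document}
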